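# Two Extra Variables Suffice: Ball Reparameterization of Simply Connected Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as Hom-PGD+ replace a non-convex constraint set by a unit ball, assuming that the two are homeomorphic. We determine how far this approach reaches without that assumption, for compact connected sets satisfying the linear independence constraint qualification. Our main theorem is that **every simply connected such set becomes homeomorphic to a ball after adding two variables and one polynomial inequality**. The inequality is independent of the objective, loses no feasible point, and creates no spurious local minimizer or second-order KKT point. One variable cannot do this unless the set is contractible.

We deduce that a smooth parameterization by a Euclidean ball with these guarantees exists if and only if the fundamental group is finite. Six extra latent dimensions then suffice, whatever the number of constraints. This gives $\epsilon$-KKT points from $\mathcal O(\epsilon^{-2})$ gradient evaluations, using only ball-constrained subproblems. Finally, we show that the size of such a parameterization has no computable bound, even for sets that are already balls.

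## 1 Introduction

Reparameterization moves the difficulty of a constraint set into a map that is built once and reused for many objectives. The Hadamard map does this for the simplex (Li et al., 2023), and the gauge map for convex bodies (Liu et al., 2025). Building on Liang et al. (2024), the Hom-PGD+ paper [H] learns such a map for non-convex *ball-homeomorphic* (BH) sets.

The BH assumption is restrictive. A room with one obstacle in its interior violates it, as do a spherical shell, a sphere and the rotation group. For non-BH sets, [H, Sec. 4.4] proposes to parameterize a BH subset and leaves the resulting optimality gap unquantified. Its conclusion raises the extension to manifolds of favorable topology. This leads to the question:

*Which constraint sets can be replaced by a ball without losing a solution or creating a false one?*

Once a few latent variables are allowed, the answer depends only on the fundamental group $\pi_1$. Cavities and all other higher-dimensional holes are no obstruction.

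**Table 1:** Parameterizations of a $d$-dimensional set.

| Reference | Constraint set | Latent set | Map |
|---|---|---|---|
| Li et al. (2023) | Simplex | $d$-sphere | Quadratic |
| Liu et al. (2025) | Convex body | $d$-ball | Gauge map |
| [H] | BH | $d$-ball | Learned homeomorphism |
| Walsh (1975) | Polyhedron, finite $\pi_1$ | Ball of dimension $\ge3$ | Open, only continuous |
| **Theorem 1** | Simply connected | BH set of dimension $d+2$ | Coordinate projection |
| **Theorem 2** | Finite $\pi_1$ (also necessary) | $(d+6)$-ball | Smooth |

Our contributions are as follows.

▷ In Sec. 3, we show that two variables and one constraint make any simply connected regular set BH while preserving its landscape. The number two is optimal.

▷ In Sec. 4.1 and 4.2, we characterize the regular sets that have a landscape-preserving smooth parameterization by a ball, and we give a convergence guarantee.

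▷ In Sec. 4.3, we prove that the size of an approximate parameterization exceeds every computable function of the description of the set. No lower bound on network size was known to [H, App. B.5].

Appendix A discusses earlier work and credits the ideas we borrow.

## 2 Problem Statement

We study

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal K=\{x\in U: q(x)=0,\ g(x)\le0\},\tag{P}$$

where $U\subseteq\mathbb R^n$ is open, $q:U\to\mathbb R^{n-d}$ and $g:U\to\mathbb R^m$ are $C^\infty$, and $d\ge1$. Either kind of constraint may be absent. We write $\mathcal B^N$ for the closed unit ball of $\mathbb R^N$.

**Assumption 1.** The set $\mathcal K$ is *regular*: it is nonempty, compact and connected, and at each of its points the gradients of the equalities and active inequalities are linearly independent (LICQ).

Thus $\mathcal K$ is a $d$-manifold with corners, with interior $\mathcal K^\circ=\{x\in\mathcal K:g(x)<0\}$.

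A point $x\in\mathcal K$ is an *$\epsilon$-KKT point* if some $\lambda\ge0$ and $\mu$ satisfy

$$\Big\|\nabla f+\sum_i\lambda_i\nabla g_i+\sum_j\mu_j\nabla q_j\Big\|\le\epsilon,\qquad\sum_i|\lambda_ig_i|\le\epsilon .$$

A KKT point has $\epsilon=0$. It is *second-order* if the Hessian of the Lagrangian is nonnegative on the critical cone. This cone consists of the $v$ with $Dq\,v=0$ and $\langle\nabla g_i,v\rangle\le0$ for active $i$, with equality when $\lambda_i>0$.

**Definition 2.1** (Faithful map)**.** A smooth surjection $\Phi:\mathcal L\to\mathcal K$ between regular sets is *faithful* if, for every $C^2$ objective $f$:

- **(F1)** $z$ is a local minimizer of $f\circ\Phi$ on $\mathcal L$ if and only if $\Phi(z)$ is a local minimizer of (P);
- **(F2)** if $z$ is a second-order KKT point of $f\circ\Phi$ on $\mathcal L$, then $\Phi(z)$ is a KKT point of (P).

These are the properties "local ⇒ local" and "2 ⇒ 1" of Levin et al. (2024). As they show, **(F1) holds exactly when $\Phi$ is an open map**. Sufficiency is immediate. For necessity, suppose $V$ is a compact neighborhood of $z$ and $\Phi(V)$ is not a neighborhood of $\Phi(z)$. Then a smooth $f\le0$ with zero set $\Phi(V)$ violates (F1).

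**Open issue.** A ball is easily mapped onto $\mathcal K$. The difficulty is that its boundary then passes over points of $\mathcal K^\circ$, where it can act as an artificial wall and stop a descent method.

## 3 Ball-Homeomorphic Extension

**Theorem 1** (Two extra variables)**.** *Let $\mathcal K$ be regular and simply connected. There is a polynomial $h$ on $\mathbb R^n\times\mathbb R^2$ such that*

$$\mathcal K^+=\{(x,y):x\in\mathcal K,\ y\in\mathbb R^2,\ h(x,y)\le0\}$$

*is regular and homeomorphic to $\mathcal B^{d+2}$, and the projection $\mathcal K^+\to\mathcal K$ is faithful.*

The objective and the original constraints are unchanged. Examples include spheres and shells in $\mathbb R^n$ for $n\ge3$, boxes in these dimensions with disjoint interior ellipsoidal obstacles, and the sets of orthonormal $k$-frames in $\mathbb R^n$ for $k\le n-2$.

### 3.1 A constraint that creates no traps

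We construct $h$ with three properties, where $\Delta_y$ is the Laplacian in $y$:

- **(H1)** $\mathcal K^+$ is compact and satisfies LICQ.
- **(H2)** $\Delta_yh<0$ at every point of $\mathcal K^+$ where $h=0$.
- **(H3)** $\mathcal K^+$ is homeomorphic to $\mathcal B^{d+2}$.

**Lemma 3.1.** *Under (H1)–(H3), the projection is faithful. Moreover, at the image of a second-order KKT point, the Lagrangian Hessian of (P) is nonnegative on the tangent space of the active constraints.*

*Proof.* Let $(x,y)\in\mathcal K^+$. If $h(x,y)=0$, then by (H2), $y$ is not a local minimizer of $h(x,\cdot)$. So in all cases there are $y'$ arbitrarily close to $y$ with $h(x,y')<0$. Then $(x',y')\in\mathcal K^+$ for all $x'\in\mathcal K$ near $x$. Hence the projection is open. Its image is also closed and nonempty, so it is onto.

Let $(x,y)$ be a second-order KKT point, and let $\nu\ge0$ be the multiplier of $h$. If $\nu>0$, then $h=0$ and $\nabla_yh=0$. Every direction $(0,e)$ is then critical, and on these directions the Lagrangian Hessian is $\nu\nabla_y^2h$. This matrix has negative trace, a contradiction. So $\nu=0$ and $x$ is a KKT point of (P). Finally, if $v$ is tangent to the active constraints of (P), one of $\pm(v,0)$ is critical. ∎

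### 3.2 Constructing the constraint

The difficulty is to obtain (H2) and (H3) together. View the $y$-plane as a sphere $S^2$ minus a point $\infty$. The construction has three steps, proved in Appendix C.

▷ **Cut.** Simple connectivity lets us cut $\mathcal K^\circ\times S^2$ into an open ball along a set $\Gamma$ of codimension two. In general position, $\Gamma$ has only finitely many points over each $x$.

▷ **Potential.** We place logarithmic charges at these points. This gives a function $u\ge0$ with zero set $\Gamma$ such that $\log u$ is strictly subharmonic in $y$ near $\Gamma$.

▷ **Threshold.** For small $\delta>0$, the set $\{u\ge\delta\}$ is a ball, and $h=\delta-u$ satisfies (H2).

### 3.3 Optimality

**Proposition 3.2.** *Let $\mathcal L\subset\mathcal K\times\mathbb R$ be compact and contractible. If its projection is onto $\mathcal K$ and satisfies (F1), then $\mathcal K$ is contractible.*

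*Proof.* The function $t(x)=\max\{y:(x,y)\in\mathcal L\}$ is upper semicontinuous by compactness and lower semicontinuous by openness. Its graph is therefore a retract of $\mathcal L$ homeomorphic to $\mathcal K$. ∎

So one variable fails already for a spherical shell, with any number of added constraints.

## 4 Performance Analysis

### 4.1 Landscape analysis

The set $\mathcal K^+$ may have corners. The next theorem uses the round ball itself.

**Theorem 2** (Exact scope of ball reparameterization)**.** *For a regular set $\mathcal K$, the following are equivalent.*

1. *The group $\pi_1(\mathcal K)$ is finite.*
2. *There is a faithful map $\Phi:\mathcal B^{d+6}\to\mathcal K$.*
3. *There is a continuous surjection $\Phi$ from a compact convex subset of some Euclidean space onto $\mathcal K$ with the following property. For every $a\in\mathcal K$, each local minimizer of $\|\Phi-a\|^2$ maps to a KKT point of $\|x-a\|^2$ on $\mathcal K$.*

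*If there are no inequalities and $d\ge4$, then $d+6$ can be replaced by $d+2$.*

Thus $SO(n)$, $n\ge3$, has a faithful ball parameterization. A planar annulus has none in any latent dimension, even for convex quadratic objectives.

Second-order points cannot be replaced by first-order points in (F2).

**Proposition 4.1.** *Suppose there are no inequalities. For every smooth surjection $\Phi:\mathcal B^N\to\mathcal K$, there is a linear $f$ such that some KKT point of $f\circ\Phi$ maps to a non-KKT point.*

Both results are proved in Appendix D.

### 4.2 Convergence analysis

Let $\Phi$ be the map constructed for Theorem 2, and let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$.

**Algorithm 1.** Given $z_0\in\mathcal B$, repeat for $k=0,1,\dots$:

1. Set $x_k=\Phi(z_k)$, $F_k(x)=\langle\nabla f(x_k),x-x_k\rangle+L\|x-x_k\|^2$, $H_k=F_k\circ\Phi$ and $z=z_k$.
2. Minimize $\langle\nabla H_k(z),v\rangle+\frac12v^\top\nabla^2H_k(z)v+\rho\|v\|^3$ over $z+v\in\mathcal B$. If the minimum is below $-\eta$, replace $z$ by $z+v$ and repeat this step.
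3. Set $z_{k+1}=z$. If $\|\Phi(z)-x_k\|\le\epsilon/(6L)$, return $\Phi(z)$.

Here $6\rho$ is a common Lipschitz constant of the Hessians $\nabla^2H_k$, which exists by compactness.

**Theorem 3.** *For a small enough constant $c>0$, any $\epsilon\in(0,1]$ and $\eta=c\epsilon^6$, Algorithm 1 returns a feasible $\epsilon$-KKT point. It uses at most $1+72L(f(x_0)-\min_{\mathcal K}f)\epsilon^{-2}$ gradients of $f$ and $\mathcal O(\epsilon^{-6})$ ball-constrained subproblems.*

The proof is in Appendix E. The gradient count has the order obtained in [H] for BH sets. The constraints enter only through $\Phi$.

### 4.3 Offline complexity

Say that a map has *size at most $T$* if its graph is defined by a first-order formula over $(\mathbb R,+,\times,<)$ of length at most $T$, with arbitrary real constants. A network with $W$ parameters and fixed semialgebraic gates, such as ReLU, has size polynomial in $W$, however large its weights.

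**Theorem 4** (No computable size bound)**.** *There is a computable sequence of rational polynomials $p_j$ on $\mathbb R^7$, with each $\mathcal K_j=\{p_j\le0\}$ regular, such that the following holds. For every computable $T:\mathbb N\to\mathbb N$, there are infinitely many $j$ for which:*

- *$\mathcal K_j$ is diffeomorphic to $\mathcal B^7$;*
- *if $N\le T(j)$, $\psi:\mathcal B^N\to\mathcal K_j$ is a continuous surjection satisfying (F1), and $\Phi:\mathcal B^N\to\mathbb R^7$ is continuous with $\sup\|\Phi-\psi\|\le1$, then $\Phi$ is neither $T(j)$-Lipschitz nor of size at most $T(j)$.*

The proof is in Appendix F. Every homeomorphism satisfies (F1), so the theorem applies to the approximation required in [H, Assumption 2]. It concerns the dependence on the set at fixed accuracy, rather than the dependence on the accuracy.

## 5 Conclusion and Limitations

For regular sets, the BH assumption can be weakened to simple connectivity at the optimal price of two variables. Finiteness of $\pi_1$ is the exact limit of ball reparameterization.

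Several limitations remain. (i) Theorems 1 and 2 are existence results, and by Theorem 4 an efficient construction needs hypotheses beyond topology. (ii) We do not treat sets violating LICQ. (iii) The number six and the subproblem count in Theorem 3 are not claimed to be optimal. (iv) We report no experiments.

## A Related Work

**Lifts.** Levin et al. (2024) characterize when a given parameterization preserves minimizers or stationary points. We prescribe the latent set and decide when such a parameterization exists. Squared slack variables, used in Appendix D, are classical; see Ding & Wright (2023). Algorithm 1 uses the cubic regularization of Nesterov & Polyak (2006). Turning a *contractible* set into a ball by adding dimensions is also classical, and is used for convexification in [L]. Our sets need not be contractible.

**Open maps.** The obstruction from $\pi_1$ goes back to Smale (1957). Walsh (1975) constructs continuous open surjections from manifolds of dimension at least three onto polyhedra. His maps give (F1), but have no derivatives to optimize with. For surface targets, Saeki (2006) and Gay & Kirby (2015) remove definite folds of smooth maps under a finite-index condition on $\pi_1$. These are the closest precedents for Theorem 2 that we know in the literature. Theorem 1 works in every dimension, allows corners, uses a coordinate projection, and adds the least possible number of variables.

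**Borrowed ideas.** Thin neighborhoods of sets of codimension two have favorable curvature, as in Lawson & Michelsohn (1984). Our potential is a parameter-dependent version of a polynomial lemniscate. Theorem 4 adapts the argument of Nabutovsky (1995), who turned Novikov's unrecognizability theorem into non-computable geometric bounds. Here it is extended to approximate, non-injective maps from balls of other dimensions.

## B Preliminaries for the Proofs

"PL" means piecewise linear, "Nash" means smooth and semialgebraic, and $\searrow$ denotes a PL collapse. We use the following published facts.

**(T1)** A compact smooth manifold has a smooth triangulation. If the manifold lies in Euclidean space, then after suitable subdivision the simplexwise affine interpolant of this triangulation is arbitrarily $C^1$-close to it on each simplex. Any sufficiently close simplexwise smooth map is an embedding, nonsingular on each simplex (Munkres, 1966, §§8–10).

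**(T2)** A compact simply connected PL manifold of dimension at least 5 has a handle decomposition with one 0-handle and no 1-handles (Wall, 1971).

**(T3)** If $A\searrow A_0$ and $Z\subset A$ is a compact polyhedron, then $A\searrow A_0\cup Z'$ for a polyhedron $Z'\supseteq Z$ with $\dim Z'\le\dim Z+1$. A compact PL manifold neighborhood of $A_0$ that collapses to $A_0$ is a regular neighborhood. If $A_0$ contains the boundary of the ambient manifold, removing $A_0$ from this neighborhood leaves its frontier times $[0,1)$ (Hudson, 1969).

**(T4)** A compact topological manifold with interior homeomorphic to $\mathbb R^N$ is a ball. Indeed, its collared boundary is a homotopy sphere, hence a sphere by the topological Poincaré theorem, and Brown's Schoenflies theorem applies. A compact contractible smooth $N$-manifold with simply connected boundary is diffeomorphic to $\mathcal B^N$ if $N\ge6$ (Milnor, 1965, §9).

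**(T5)** Let $X$ be a simply connected CW complex with nonempty, connected, pairwise intersecting subcomplexes $X_1,\dots,X_m$. In $X\times\{\pm1\}^m$, identify $(x,s)$ and $(x,s')$ whenever $x\in X_i$ for all $i$ with $s_i\ne s_i'$. The quotient is simply connected (Davis, 2008, Thm. 9.1.3).

**(S1)** Every closed semialgebraic subset of $\mathbb R^n$ is the zero set of a nonnegative semialgebraic $C^3$ function. In particular, semialgebraic $C^3$ cutoffs exist (van den Dries & Miller, 1996).

**(S2)** A continuous semialgebraic function on a semialgebraic set is a trivial fibration over some interval $(0,\delta_0)$ (Hardt's theorem). A semialgebraic $C^1$ function on a Nash manifold has finitely many critical values. A Nash submanifold is a Nash retract of a neighborhood (Bochnak et al., 1998).

**(S3)** The first-order theory of the reals is decidable. Two points in one component of a semialgebraic set are joined in it by a semialgebraic path whose size is computably bounded in terms of the size of the set (Basu et al., 2006).

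**Lemma B.1** (Stability)**.** *Let $C^r$ constraints $c$, with $2\le r\le\infty$, define a compact set $S$ with LICQ. Let $V$ be a compact neighborhood of $S$. If $\hat c$ is $C^r$ and close enough to $c$ in $C^1(V)$, then the subset $\hat S$ of $V$ that it defines lies in $\operatorname{int}V$ and satisfies LICQ. An ambient $C^{r-1}$ diffeomorphism carries $S$ onto $\hat S$ and preserves active sets.*

*Proof.* Let $c_t=(1-t)c+t\hat c$. By compactness, the corresponding sets $S_t$ stay near $S$ and satisfy LICQ. Near each $(x,t)$ with $x\in S_t$, use LICQ to choose a vector field $v$ with $\partial_tc_{t,i}+\langle\nabla c_{t,i},v\rangle=0$ for every constraint vanishing at $(x,t)$. Take the neighborhood so small that the other constraints do not vanish in it. Patch these fields by a partition of unity and integrate. ∎

## C Proof of Theorem 1

### C.1 Reductions

By Lemma 3.1, it suffices to obtain (H1)–(H3).

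It also suffices to obtain them with $h$ of class $C^3$. To see this, choose $R$ with $\mathcal K^+\subset\{\|y\|<R\}$. Approximate $h$ in $C^2$, near $\mathcal K\times\{\|y\|\le3R\}$, by a polynomial $h_0$. For large $k$, the polynomial $h_0+(\|y\|^2/4R^2)^k$ is positive on $\mathcal K\times\{\|y\|\ge R\}$ and is $C^2$-close to $h$ for $\|y\|\le R$. By Lemma B.1 and compactness, it inherits (H1)–(H3).

These properties are invariant under diffeomorphisms in $x$ that preserve active sets. Approximating $q$ and $g$ and using Lemma B.1 again, we may assume that they are polynomials and that $\mathcal K$ is semialgebraic. Let $Z$ be a small semialgebraic open neighborhood of $\mathcal K$ in $\{q=0\}$. It is a Nash $d$-manifold.

### C.2 A polyhedral model

**Lemma C.1.** *There are a compact PL $d$-manifold $Q$, a triangulation of $Q^c=Q\cup(\partial Q\times[0,1])$ and an embedding $\tau:Q^c\to Z$ such that:*

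*(a) on each $d$-simplex, $\tau$ extends to a Nash diffeomorphism from an open subset of its affine hull onto an open subset of $Z$;*

*(b) $\mathcal K=\tau(Q_\theta)$, where $Q_\theta=Q\cup\{(s,t):t\le\theta(s)\}$ for a continuous $\theta:\partial Q\to(0,1)$.*

*Proof.* Add the constraint $-1\le0$ if $m=0$, and put $\gamma=\max_ig_i$. By LICQ and a partition of unity, there are $c>0$ and a smooth vector field $\xi$ on $Z$ such that $\{\gamma\le3c\}$ is compact and, on this set, $\langle\nabla g_i,\xi\rangle\ge1$ wherever $g_i\ge-3c$. Take $c$ so small that $\min\gamma<-2c$.

Let $G=\beta^{-1}\log\sum_ie^{\beta g_i}$. For large $\beta$ we have $\gamma\le G<\gamma+c$, and $\langle\nabla G,\xi\rangle>0$ on $\{|G|\le c\}$. The flow lines of $\xi$ identify this last set with $\{G=-c\}\times[0,1]$. Triangulate $\{G\le-c\}$ smoothly by $Q$, and extend along the flow lines to a smooth triangulation $\tau_0:Q^c\to\{G\le c\}$.

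Let $\tau$ be a fine affine interpolant of $\tau_0$, followed by a Nash retraction onto $Z$. By (T1), it is an embedding satisfying (a) and is simplexwise $C^1$-close to $\tau_0$.

Hence $\gamma\circ\tau$ is negative on $Q$ and positive on $\partial Q\times\{1\}$. Along each collar line it is strictly increasing wherever it exceeds $-c$. So each line has exactly one zero $\theta(s)$, which is continuous in $s$, and $\tau(Q_\theta)=\mathcal K\cap\tau(Q^c)$. This set is nonempty and closed. It misses $\tau(\partial Q^c)$, so it is open in $\mathcal K$ by invariance of domain. It therefore equals $\mathcal K$. ∎

In particular, $Q$ is simply connected.

### C.3 Cutting along a set with finite fibers

Let $\Sigma$ be the boundary of $[-1,1]^3$, and fix a point $\infty\in\Sigma$.

**Lemma C.2.** *There is a compact polyhedron $P\subset X=Q\times\Sigma$ containing $Q\times\{\infty\}$ such that $P\to Q$ is finite-to-one and $\operatorname{int}X\setminus P\cong\mathbb R^{d+2}$.*

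*Proof. Step 1: a cut of dimension $d$.* Remove an open collar from $Q$ and an open disc about $\infty$ from $\Sigma$. Let $Y\cong Q\times\mathcal B^2$ be the product of what remains. The closure $A$ of $X\setminus Y$ collapses to $A_0=\partial X\cup(Q\times\{\infty\})$.

The manifold $Y$ is built from an interior ball $D$ and a collar by attaching handles of index at least 2. For $d\ge3$ this is (T2). For $d\le2$ it is clear, since $Q$ is an interval, a disc or a 2-sphere. Read backwards, this decomposition builds $X\setminus\operatorname{int}D$ from $A$ by collars and handles of index at most $d$.

Each handle collapses onto its core together with its attaching region. Applying (T3) to the attaching spheres in turn gives

$$X\setminus\operatorname{int}D\ \searrow\ A_0\cup P_1,\qquad\dim P_1\le d.$$

Shrink $D$ slightly, so that the left side is a neighborhood of the right side. By (T3), the complement of $A_0\cup P_1$ in $X$ is $D\cup(\partial D\times[0,1))\cong\mathbb R^{d+2}$. Let $P$ be the closure of $(A_0\cup P_1)\setminus\partial X$. Then $\dim P\le d$ and $\dim(P\cap\partial X)\le d-1$.

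*Step 2: general position.* We move $P$ by PL homeomorphisms of $X$ that preserve the $\Sigma$-coordinate. These keep all the properties obtained so far. Call a point of $P$ *bad* if the projection is not finite-to-one near it. In a triangulation on whose simplices the projection is affine, the bad set is the union of the closed simplices that do not project injectively.

Cover $Q$ by finitely many compact sets $C_i$, each inside an open PL chart modeled on a half-space of $\mathbb R^d$. Treat them in turn. Triangulate $X$ finely, with $P$ a subcomplex, $\partial X$ a full subcomplex, and the chart coordinate affine on simplices near $C_i\times\Sigma$. Consider the simplices meeting a small neighborhood of $C_i\times\Sigma$. Perturb the chart coordinates of their vertices generically, keeping boundary vertices in the boundary hyperplane, and extend affinely. A small enough displacement has Lipschitz constant below 1, so this defines a homeomorphism.

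A simplex of $P$ has at most $d+1$ vertices, of which at most $d$ lie on $\partial X$. So every simplex of $P$ under consideration now projects injectively. Simplices that projected injectively before still do. For a small perturbation, the bad set therefore misses $C_i\times\Sigma$ and continues to miss the sets treated earlier. At the end it is empty. ∎

Extend $P$ over the collar by the product $(P\cap\partial X)\times[0,1]$, obtaining $P^c\subset Q^c\times\Sigma$. Its fibers are still finite. The complement of $P^c$ in $\operatorname{int}Q_\theta\times\Sigma$ is the manifold $X\setminus P$ with an open collar attached to its whole boundary. By the collar theorem, this is homeomorphic to $\operatorname{int}X\setminus P$.

Identify $\Sigma$ with the round sphere $S^2$ radially, and transport $P^c$ by $\tau$. Let $\Gamma$ be the part lying over $\mathcal K$. Then $\Gamma$ is compact, has finite fibers, contains $\mathcal K\times\{\infty\}$, and satisfies

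$$(\mathcal K^\circ\times S^2)\setminus\Gamma\cong\mathbb R^{d+2}.\tag{1}$$

### C.4 The potential

In this subsection $\Delta$ is the Laplacian in $y\in S^2$. On functions of the height $t$, it acts by $\Delta F=((1-t^2)F')'$. Direct differentiation gives, wherever $a>\langle y,v\rangle$,

$$\Delta\log(a-\langle y,v\rangle)=-1+\frac{a^2-\|v\|^2}{(a-\langle y,v\rangle)^2}.\tag{2}$$

Triangulate $P^c$ so that each simplex lies in the product of a $d$-simplex of $Q^c$ and a face of $\Sigma$. Let $J$ be the number of simplices. Each simplex $\sigma$ is the graph of an affine map over its projection. By Lemma C.1(a), its image in $Z\times S^2$ is a graph $\{(x,\ell_\sigma(x)):x\in A_\sigma\}$. Here $A_\sigma$ is compact and semialgebraic, and $\ell_\sigma$ extends to a Nash map near $A_\sigma$ in $\mathbb R^n$.

By (S1), we may take $\ell_\sigma:\mathbb R^n\to\mathbb R^3$ semialgebraic and $C^3$. We may also choose a semialgebraic $C^3$ function $b_\sigma\ge0$ with zero set $A_\sigma$. Put

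$$u_\sigma(x,y)=\|y-\ell_\sigma(x)\|^2+b_\sigma(x).$$

Its zero set is the image of $\sigma$. It has the form $a-\langle y,v\rangle$ with $v=2\ell_\sigma$ and $a=1+\|\ell_\sigma\|^2+b_\sigma\ge\|v\|$. So (2) gives

$$\Delta\log u_\sigma\ge-1\quad\text{wherever }u_\sigma>0.\tag{3}$$

We compensate for these terms $-1$ with a weight. Given $x_0\in\mathcal K$, choose a unit vector $v$ outside the finite fiber $\Gamma_{x_0}$. For $a>1$ close to 1, (2) shows that $-\log(a-\langle y,v\rangle)$ has Laplacian greater than $1/2$ on $\Gamma_{x_0}$. Since $\Gamma$ is compact, the same holds on nearby fibers. A partition of unity in $x$ alone gives a smooth $\varphi$ with $\Delta\varphi>1/2$ on $\Gamma$.

Let $\omega$ be a polynomial close to $e^{2J\varphi}$ in $C^2$ on $\mathcal K\times S^2$. Then $\omega>0$ there, and $\Delta\log\omega>J$ on a neighborhood $\mathcal N$ of $\Gamma$ in $\mathcal K\times S^2$. Define

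$$u=\omega\prod_\sigma u_\sigma .$$

This function is semialgebraic and $C^3$. On $\mathcal K\times S^2$ it is nonnegative with zero set $\Gamma$. By (3),

$$\Delta u=u\big(\Delta\log u+\|\nabla_y\log u\|^2\big)>0\quad\text{on }\mathcal N\setminus\Gamma.\tag{4}$$

### C.5 The threshold

By compactness and (S2), there is $\delta>0$ such that:

1. the subset $\{u\le\delta\}$ of $\mathcal K\times S^2$ lies in $\mathcal N$;
2. $\delta$ is a regular value of $u$ on $F\times S^2$, for each stratum $F$ of $\mathcal K$ with a fixed active set;
3. the restriction of $u$ to $\mathcal K^\circ\times S^2$ is a trivial fibration over $(0,2\delta)$.

Identify $S^2\setminus\{\infty\}$ with $\mathbb R^2$ stereographically, and set $h=\delta-u$.

Since $u$ vanishes on $\mathcal K\times\{\infty\}$, the set $\mathcal K^+=\{u\ge\delta\}$ is compact in $\mathcal K\times\mathbb R^2$. Item 2 gives LICQ, so (H1) holds. Stereographic projection multiplies the Laplacian by a positive factor, so item 1 and (4) give (H2).

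Finally, $\mathcal K^+$ is a compact manifold with interior $\{x\in\mathcal K^\circ,\ u>\delta\}$. In the trivialization of item 3, stretch $(\delta,2\delta)$ onto $(0,2\delta)$, by a map that is the identity near $2\delta$. This identifies the interior with $\{x\in\mathcal K^\circ,\ u>0\}$, which is $\mathbb R^{d+2}$ by (1). Now (T4) gives (H3). ∎

## D Landscape Analysis

### D.1 Proof of Theorem 2: sufficiency

Assume that $\pi_1(\mathcal K)$ is finite.

**Step 1: pass to the universal cover.** The finite cover $\tilde{\mathcal K}\to\mathcal K$ extends over a Euclidean neighborhood that retracts onto $\mathcal K$. Embed this extended cover in some $\mathbb R^k$ by a smooth map $e$. Then $\tilde{\mathcal K}$ becomes a multivalued graph in $\mathbb R^n\times\mathbb R^k$. Near it, add the equalities $x'=e(x)$, using the nearby branch of $e$. This presents $\tilde{\mathcal K}$ as a regular set.

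The covering is open. It preserves KKT residuals up to a constant, because the multipliers of the added equalities are bounded by the residual. So we may assume that $\mathcal K$ is simply connected.

**Step 2: make all facets connected and adjacent.** Add constraints $-1\le0$ so that $m\ge5$. Let $c_1,\dots,c_m\in\mathbb R^4$ be the vertices of a cyclic polytope with 0 in its interior. This polytope is simplicial, and any two of its vertices span an edge. Hence

$$\Pi(b)=\{w\in\mathbb R^4:\langle c_i,w\rangle\le b_i\ \text{for all }i\}$$

is, for $b=(1,\dots,1)$, a simple polytope whose $m$ facets meet pairwise. The same holds for all $b\in[1,1+\kappa]^m$ if $\kappa>0$ is small.

Choose a smooth convex $\chi$ that vanishes on $(-\infty,1]$, has $\chi'>0$ on $(1,\infty)$, and satisfies $\chi(1+\kappa)>\max_i\max_{\mathcal K}|g_i|$. Write $\chi_i=\chi(\langle c_i,w\rangle)$ and define

$$\mathcal K'=\{(x,w):q(x)=0,\ g_i(x)+\chi_i\le0\ \text{for all }i\}.$$

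Its fiber over $x\in\mathcal K$ is $\Pi(b(x))$, where $b_i(x)\ge1$ solves $\chi(b_i)=-g_i(x)$ and is continuous in $x$. Scaling $w$ toward 0 shows that $\mathcal K'\to\mathcal K$ is open and that $\mathcal K'$ is simply connected.

The set $\mathcal K'$ satisfies LICQ. Active constraints with $g_i(x)<0$ have $w$-gradients that are positive multiples of the $c_i$, and these are independent because $\Pi(b(x))$ is simple. The other active constraints have gradients $(\nabla g_i,0)$ with $g_i(x)=0$, so LICQ for $\mathcal K$ applies to them and to the equalities.

Let $X_i\subset\mathcal K'$ be the set where constraint $i$ is active. Its fiber over $x$ is the $i$-th facet of $\Pi(b(x))$ if $g_i(x)<0$, and all of $\Pi(b(x))$ otherwise. So $X_i$ is compact with nonempty connected fibers over a connected base, and is therefore connected. Any two of the $X_i$ meet.

**Step 3: remove the corners.** Let

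$$M=\{(x,w,s):q(x)=0,\ g_i(x)+\chi_i+s_i^2=0\ \text{for all }i\}.$$

By LICQ, this is a closed $(d+4)$-manifold defined by independent equalities. It is the quotient in (T5) for $X=\mathcal K'$, so it is simply connected. The map $M\to\mathcal K'$ is open and onto.

**Lemma D.1.** *Let $\phi(x,w,s)=f(x)$ on $M$, and let $0\le e\le1$. If $\|\operatorname{grad}\phi(p)\|\le e^2$ and $\operatorname{Hess}\phi(p)\succeq-eI$ at $p=(x,w,s)$, then $x$ is an $\mathcal O(e)$-KKT point. The constant depends only on the constraints and on the $C^2$ norm of $f$.*

*Proof.* Let $\Lambda=f+\langle\mu,q\rangle+\sum_i\lambda_i(g_i+\chi_i+s_i^2)$, with the least-squares multipliers at $p$. These multipliers are bounded. We have $\nabla\Lambda=\operatorname{grad}\phi$ at $p$, and $\nabla^2\Lambda=\operatorname{Hess}\phi$ as forms on $T_pM$.

The $s_i$-component of the gradient gives $|\lambda_is_i|\le e^2$. If $|s_i|>e$, then $|\lambda_i|\le e$. Otherwise the unit vector $\partial/\partial s_i$ lies within $\mathcal O(e)$ of $T_pM$, so the Hessian bound gives $2\lambda_i\ge-\mathcal O(e)$. We may therefore replace $\lambda$ by its positive part and still have $\|\nabla\Lambda\|=\mathcal O(e)$.

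The $x$-component is the required stationarity bound. Pair the $w$-component with $w$, and use $t\chi'(t)\ge\chi(t)\ge0$. This gives $\sum_i\lambda_i\chi_i=\mathcal O(e)$. Hence $\sum_i\lambda_i|g_i|=\sum_i\lambda_i(\chi_i+s_i^2)=\mathcal O(e)$. ∎

**Step 4: apply Theorem 1 to $M$.** We obtain a smooth manifold with boundary $W=\{h\le0\}\subset M\times\mathbb R^2$, homeomorphic to a ball of dimension $d+6$. By (T4), there is a diffeomorphism $\Psi:\mathcal B^{d+6}\to W$. Define $\Phi$ as the composition

$$\mathcal B^{d+6}\xrightarrow{\ \Psi\ }W\to M\to\mathcal K'\to\mathcal K.$$

Each factor is open and onto, which gives (F1). The map $\Psi$ preserves second-order KKT points. By Lemma 3.1, these project to points of $M$ with $\operatorname{grad}\phi=0$ and $\operatorname{Hess}\phi\succeq0$. Lemma D.1 with $e=0$ gives (F2).

If there are no inequalities and $d\ge4$, omit Steps 2 and 3 and take $M=\tilde{\mathcal K}$. ∎

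### D.2 Proof of Theorem 2: necessity

Statement 2 implies statement 3, since local minimizers are KKT points under LICQ. It remains to show that statement 3 fails when $\pi_1(\mathcal K)$ is infinite.

Let $\Phi$ be a continuous surjection from a compact convex set. Lift it to $\tilde\Phi$ with values in the non-compact universal cover $\tilde{\mathcal K}$, and let $E$ be its compact image. The interior $\tilde{\mathcal K}^\circ$ is connected and dense. It meets $E$ and is not contained in $E$, so it contains a frontier point $\tilde x_0$ of $E$. Let $x_0\in\mathcal K^\circ$ be its projection.

Choose $r>0$ so small that $V=\{x\in\mathcal K:\|x-x_0\|\le4r\}$ lies in an evenly covered open subset of $\mathcal K^\circ$. Require also that $x-a$ is not normal to $\mathcal K$ at $x$ for any distinct $x,a\in V$. Let $E_0\subset V$ be the projection of the part of $E$ over $V$ in the sheet through $\tilde x_0$.

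Pick $a\in V\setminus E_0$ with $\|a-x_0\|<r$, and let $x$ be a nearest point to $a$ in $E_0$. Then $\|x-x_0\|<2r$. Choose $z$ such that $\tilde\Phi(z)$ is the lift of $x$ in that sheet. Points near $z$ map into $E_0$, so $z$ is a local minimizer of $\|\Phi-a\|^2$. But $x-a$ is not normal to $\mathcal K$ at $x$, so $x$ is not a KKT point. ∎

### D.3 Proof of Proposition 4.1

Suppose that $\Phi$ fails to be a submersion at an interior point $z$, or that $\Phi|_{\partial\mathcal B}$ fails to be one at a boundary point $z$. Take $w\ne0$ in $T_{\Phi(z)}\mathcal K$ orthogonal to the image of the relevant differential. Then $z$ is a KKT point of one of $\pm\langle w,\Phi\rangle$, and $\Phi(z)$ is not a KKT point.

Otherwise, Ehresmann's theorem makes the lift $\mathcal B^N\to\tilde{\mathcal K}$ a fiber bundle with compact fiber $F$ over a closed simply connected manifold. Let $k$ be the top degree with $H_k(F;\mathbb Z_2)\ne0$. The Serre spectral sequence gives $H_{d+k}(\mathcal B^N;\mathbb Z_2)\ne0$, which is impossible. ∎

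## E Proof of Theorem 3

When step 2 ends at $z$, Taylor's theorem gives

$$H_k(z')\ge H_k(z)-\eta-2\rho\|z'-z\|^3\quad\text{for all }z'\in\mathcal B.\tag{5}$$

Write $\Psi(z)=(p,y)$, and let $\phi$ be $F_k$ viewed on $M$. Its $C^3$ norm is bounded uniformly in $k$. Since $\Psi$ is bi-Lipschitz, (5) holds on $W$ with another constant in place of $2\rho$.

By (H2) and compactness, there are $c_0,r_0>0$ with the following property. If $r\le r_0$ and $p'\in M$ satisfies $h(p',y)\le c_0r^2$, then $(p',y')\in W$ for some $y'$ with $\|y'-y\|\le r$. Indeed, either $h(p',y)\le0$, or $(p',y)$ is so close to the zero set that $\Delta_yh(p',\cdot)\le-4c_0$ on the disc of radius $r$ about $y$. In the second case, the mean of $h(p',\cdot)$ on the boundary circle is at most 0.

We apply this twice, with a unit vector $v\in T_pM$ and a small constant $c_1$.

- Take $p'=\exp_p(c_1r^2v)$. Then (5) gives $\|\operatorname{grad}\phi\|=\mathcal O(\eta r^{-2}+r)$. With $r=\eta^{1/3}$, this is $\mathcal O(\eta^{1/3})$.
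- Choose the sign of $v$ so that the derivative of $h(\cdot,y)$ along $v$ is nonpositive, and take $p'=\exp_p(c_1rv)$. Then (5) bounds $-\operatorname{Hess}\phi(v,v)$ above by $\mathcal O(\eta r^{-2}+\|\operatorname{grad}\phi\|r^{-1}+r)$. With $r=\eta^{1/6}$, this is $\mathcal O(\eta^{1/6})$.

By Lemma D.1, $x_{k+1}$ is an $\mathcal O(\eta^{1/6})$-KKT point for $F_k$, hence an $\epsilon/2$-KKT point when $c$ is small. Also $\|\nabla F_k(x_{k+1})-\nabla f(x_{k+1})\|\le3L\|x_{k+1}-x_k\|$. So the returned point is an $\epsilon$-KKT point of (P).

If iteration $k$ accepts $n_k$ inner steps, then $F_k(x_{k+1})\le-\eta n_k$. By smoothness,

$$f(x_{k+1})\le f(x_k)-\eta n_k-\tfrac L2\|x_{k+1}-x_k\|^2.$$

The last term is below $-\epsilon^2/(72L)$ in every iteration except the final one. Summing over $k$ gives both counts. ∎

## F Proof of Theorem 4

### F.1 The sets

We use Novikov's construction (see Chernavsky & Leksine, 2006). It gives a computable sequence of finite acyclic simplicial complexes $Y_j$ of dimension at most 3 such that each $\pi_1(Y_j)$ is trivial or infinite, and no algorithm decides which. The groups are universal central extensions of perfect Adian–Rabin groups. The complexes arise by killing $H_2$ of the presentation complexes with 3-cells.

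Embed $Y_j$ linearly in $\mathbb R^7$ with rational vertices. Describe each simplex by affine equalities and inequalities, and sum the fourth powers of their violations. The product $b$ of these sums is a proper semialgebraic $C^3$ function with zero set $Y_j$. By (S2) and (S3), compute a rational $\delta>0$ below all its positive critical values.

The set $S=\{b\le\delta\}$ is homotopy equivalent to $Y_j$ (Durfee, 1983), and $\partial S$ is homotopy equivalent to $S\setminus Y_j$. Since $Y_j$ has codimension at least 4, both $S$ and $\partial S$ have fundamental group $\pi_1(Y_j)$.

Search for a rational polynomial $p_j$, positive outside a bounded set, such that no function $(1-t)(b-\delta)+tp_j$ with $t\in[0,1]$ has a critical zero. One exists by approximation as in Appendix C.1, and the condition is decidable by (S3). By Lemma B.1 applied along this path, $\mathcal K_j=\{p_j\le0\}$ is regular and homeomorphic to $S$. If $\pi_1(Y_j)$ is trivial, then $\mathcal K_j$ is diffeomorphic to $\mathcal B^7$ by (T4).

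Finally, dilate $\mathcal K_j$ until every point within distance 20 of it has a unique nearest point in it. This condition is also decidable.

### F.2 A certificate that the fundamental group is finite

For a continuous $\Phi:\mathcal B^N\to\mathbb R^7$, consider the following property.

**(∗)** The image of $\Phi$ lies within distance 2 of $\mathcal K_j$. Whenever $a\in\mathcal K_j$ and $\|\Phi(z)-a\|\le3$, some path in $\mathcal B^N$ starts at $z$, keeps $\|\Phi-a\|\le13$, and ends at a point with $\|\Phi-a\|\le2$.

**Lemma F.1.** *If $\sup\|\Phi-\psi\|\le2$ for a continuous open $\psi:\mathcal B^N\to\mathcal K_j$, then (∗) holds. If (∗) holds, then $\pi_1(\mathcal K_j)$ is finite.*

*Proof.* For the first claim, note that $\|\psi(z)-a\|\le5$. Projecting the segment from $\psi(z)$ to $a$ onto $\mathcal K_j$ gives a path within distance 10 of $a$. So both points lie in one component $V$ of $\{x\in\mathcal K_j:\|x-a\|<11\}$. Let $C$ be the component of $\psi^{-1}(V)$ containing $z$. Then $\psi(C)$ is open, and it is closed in $V$ by compactness of the ball. Hence $a\in\psi(C)$, and a path in $C$ proves (∗).

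For the second claim, let $O$ be the open 20-neighborhood of $\mathcal K_j$, which deformation retracts onto $\mathcal K_j$. Lift $\Phi$ to $\tilde\Phi$ with values in the universal cover of $O$. Balls of radius less than 20 centered in $\mathcal K_j$ are evenly covered.

Call $\tilde a\in\tilde{\mathcal K}_j$ *reached* if $\tilde\Phi(\mathcal B^N)$ meets the lifted closed 2-ball about $\tilde a$. Some point is reached. Lifting the paths in (∗) shows that every point of $\tilde{\mathcal K}_j$ in the lifted unit ball about a reached point is reached. By connectedness, all points are reached. The compact set $\tilde\Phi(\mathcal B^N)$ meets only finitely many lifts of a given closed 2-ball, so the cover is finite. ∎

### F.3 Conclusion

Suppose the theorem fails for a computable $T$. Then for all but finitely many $j$ with $\pi_1(Y_j)$ trivial, there are $N$, $\psi$ and $\Phi$ as in the statement, with $\Phi$ either $T(j)$-Lipschitz or of size at most $T(j)$. The map $\psi$ is open by (F1).

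A $T(j)$-Lipschitz map is within distance 1 of a polynomial map of computably bounded degree: extend it to the cube and use Bernstein polynomials. So in both cases Lemma F.1 gives a continuous map satisfying (∗), with $N\le T(j)$ and size at most a computable $T'(j)$.

The existence of such a map is decidable. There are finitely many dimensions and formula shapes to consider, and their real constants can be quantified. By (S3), the existence of the paths in (∗) can be expressed in the same way, and the resulting sentence can be decided.

The answer is "yes" for all but finitely many $j$ with trivial group. By Lemma F.1, it is "no" whenever the group is infinite. Correcting finitely many answers gives an algorithm that decides whether $\pi_1(Y_j)$ is trivial, a contradiction. ∎
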